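\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\V}{\mathcal V}
\newcommand{\oH}{\overline{\mathcal H}}
\newcommand{\oP}{\overline{\mathcal P}}
\newcommand{\oF}{\overline{\mathcal F}}
\newcommand{\tF}{\widetilde{\mathcal F}}
\newcommand{\wS}{\widehat S}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\SR}{\operatorname{SR}}
\newcommand{\essinf}{\operatorname*{ess\,inf}}

\begin{document}

\title{Mean-variance hedging with the best\\ restricted information}
\author{Claude}
\date{Autonomous unpublished manuscript}
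\maketitle

\begin{abstract}
We minimize the mean-square hedging error over both the strategy and the
filtration of the hedger, when the speed at which this filtration learns about
the market is limited. The market is Brownian, its coefficients depend only on a
freely observed part of the noise, and the market price of risk and the total
capacity are bounded. If the speed is measured by maximal correlation, then
looking at the market at Poisson times is optimal for all square integrable
claims at once. The minimal error is given by a Riccati system and one linear
equation. If the speed is measured by Shannon information, the same number is a
lower bound for claims affine in the hidden noise, and for all claims when the
filtration is continuous. For affine claims and absolutely continuous capacity it
is attained by a scalar Gaussian channel. For deterministic data and no free
observation we obtain the best Sharpe ratio in closed form.
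\end{abstract}

\section{Introduction}

Let $W$ and $B$ be independent multidimensional Brownian motions on $[0,T]$. We
write $\F$ for the filtration of $(W,B)$ and $\G$ for that of $W$. The hedger
sees $W$ for free, while $B$ is hidden. There is no interest, and the returns of
$d$ traded assets follow
\begin{equation}\label{model}
dS_t=\lambda_tdt+\rho_tdW_t+\sigma_tdB_t,\qquad
\rho_t\rho_t'+\sigma_t\sigma_t'=\mathrm{Id},
\end{equation}
where the prime denotes transposition. An invertible $\G$-predictable volatility
matrix can be absorbed in the strategy, which explains the normalization. We put
$\wS=\int\lambda\,dt+\int\rho\,dW$.

By an \emph{information flow} we mean any filtration $\cH\supseteq\G$, possibly
on an extension of the probability space, such that $(W,B)$ is a Brownian motion
for $\F\vee\cH$. Thus $\cH$ may contain noise of its own, but it does not see the
future. Every filtration between $\G$ and $\F$ is a flow. Let $\Pi(\cH)$ be the
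space of $\cH$-predictable $\pi$ with $\|\pi\|^2=E\int_0^T|\pi_t|^2dt<\infty$,
and let $X^\pi=\int\pi'dS$. For a claim $H\in L^2(\F_T)$ and an initial capital
$x$, the hedging error of the flow is
\begin{equation}\label{J}
J(\cH)=\inf_{\pi\in\Pi(\cH)}E\big(H-x-X^\pi_T\big)^2 .
\end{equation}

For a given filtration this problem has a long history. Martingale prices were
treated by Di Masi, Platen and Runggaldier \cite{DPR}, Schweizer \cite{S} and
Ceci, Cretarola and Russo \cite{CCR}, observable prices by Pham \cite{Ph}, and
deterministic strategies by Schweizer, Zivoi and \v{S}iki\'c \cite{SZS}. Our
starting point is the work of Mania, Tevzadze and Toronjadze \cite{MTT1,MTT2}, who
allow an unobserved price with a trend. In the model (\ref{model}) with $d=1$ they
compute $J(\G)$, in \cite{MTT1} by a backward Riccati equation and in \cite{MTT2}
by a linear martingale equation.

Their solution shows that the price of ignorance can be high. For constant
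$\lambda$ the best squared Sharpe ratio is $|\lambda|^2T$ if nothing is observed,
and $e^{|\lambda|^2T}-1$ if everything is. We ask how much of this gap a limited
amount of additional information can recover, and what the hedger should observe.
In other words, we minimize $J(\cH)$ over filtrations.

Put $\oH_t=\cH_t\vee\G_T$, and let $\mu_t$ be the conditional law of the path $B$
given $\oH_t$. Let $C$ be an increasing process, and write
$$
q_t=e^{-2C_t},\qquad q_{s,t}=q_t/q_s .
$$
A flow has \emph{Shannon capacity} $C$ if, for all $s<t$,
\begin{equation}\label{shan}
E\big[\Ent(\mu_t|\mu_s)\,\big|\,\oH_s\big]\le C_t-C_s\quad\text{a.s.},
\end{equation}
where $\Ent$ is the relative entropy. The left-hand side is the mutual
information between $B$ and the news received in $(s,t]$, given $\oH_s$. For
example, arbitrary reports of $n_j$ bits at fixed dates $t_j>0$ have Shannon
capacity $C_t=\sum_{t_j\le t}n_j\log2$. A flow has \emph{correlation capacity}
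$C$ if, for all $s<t$ and $\xi\in L^2(\F_T\vee\cH_s)$,
\begin{equation}\label{corr}
E\big[\Var(\xi|\oH_t)\,\big|\,\oH_s\big]\ge q_{s,t}\Var(\xi|\oH_s)\quad\text{a.s.}
\end{equation}
This says that the conditional maximal correlation $r$ between the market and the
news satisfies $-\frac12\log(1-r^2)\le C_t-C_s$. A flow is \emph{continuous} if
every $\oH$-martingale has a continuous version.

The following conditions are in force throughout the paper.

\medskip
A) $\lambda,\rho,\sigma$ are $\G$-predictable, and $|\lambda|\le\lambda_*$ for a
constant $\lambda_*$.

B) $C$ is $\G$-adapted, increasing, right-continuous and bounded, and $C_0=0$.
\medskip

The answer is expressed through the following system for $\G$-adapted processes
$(a,\varphi,b)$:
\begin{align}
da_t&=f_tdt+\varphi_t'dW_t,\qquad a_T=1,\label{ra}\\
b_t&=a_t+E\Big[\int_t^Tq_{t,s}f_sds\,\Big|\,\G_t\Big],\label{rb}
\end{align}
where
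$$
D=a\rho\rho'+b\sigma\sigma',\qquad \alpha=D^{-1}(a\lambda+\rho\varphi),\qquad
f=\alpha'D\alpha .
$$
In a solution, $a$ and $b$ must lie between two positive constants and $\varphi$
must be square integrable. Given a solution, define
\begin{equation}\label{L}
\cL\pi=\pi+\alpha(X^\pi-Z^\pi),\qquad
Z^\pi_t=q_t\int_0^tq_s^{-1}\pi_s'\sigma_sdB_s,
\end{equation}
and consider the linear equation for $\kappa\in\Pi(\F)$
\begin{equation}\label{lin}
E\int_0^T\kappa_t'D_t(\cL\pi)_tdt=E\big[(H-x)X_T^\pi\big]
\quad\text{for all }\pi\in\Pi(\F).
\end{equation}
Write $\kappa_t=E[\kappa_t|\G_T]+\int_0^tk_{t,s}dB_s$ and
$|y|_D^2=\operatorname{tr}(y'Dy)$, and put
\begin{equation}\label{V}
\V=E(H-x)^2-E\int_0^T\Big(|\kappa_t|^2_{D_t}
-\int_0^tq_{s,t}|k_{t,s}|^2_{D_t}ds\Big)dt .
\end{equation}

Let $N$ be a standard Poisson process independent of $\F_T$. The \emph{Poisson
flow} $\cP$ adds to $\G$ the whole past of $B$ at each jump time of
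$t\mapsto N_{2C_t}$. We call a claim \emph{affine} if
\begin{equation}\label{aff}
H=H^0+\int_0^T\eta_t'dB_t,
\end{equation}
with $H^0\in L^2(\G_T)$ and $\eta$ square integrable and $\G$-predictable. This
class contains the constants (the Markowitz problem), all square integrable claims
on the observed factors, and the gains of all strategies from $\Pi(\G)$.

\begin{thm}
Under {\rm A)} and {\rm B)}, the system (\ref{ra})--(\ref{rb}) and the equation
(\ref{lin}) have unique solutions, and the following assertions hold.

{\rm(i)} For every $H\in L^2(\F_T)$, the minimum of $J(\cH)$ over all flows of
correlation capacity $C$ equals $\V$. It is attained by the Poisson flow.

{\rm(ii)} Every continuous flow of Shannon capacity $C$ has correlation capacity
$C$. Hence it satisfies $J(\cH)\ge\V$ for every $H\in L^2(\F_T)$.

{\rm(iii)} If $H$ is affine, then $J(\cH)\ge\V$ for every flow of Shannon
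capacity $C$, continuous or not, and
\begin{equation}\label{red}
\V=\min_{\pi\in\Pi(\G)}E\Big[\Big(H^0-x-\int_0^T\pi'd\wS\Big)^2
+\int_0^Tb_t|\eta_t-\sigma_t'\pi_t|^2dt\Big].
\end{equation}
If moreover $C$ is absolutely continuous, equality holds for a continuous flow of
Shannon capacity $C$ generated by $W$ and one scalar signal.
\end{thm}

The optimal signal in (iii) is the standardized surprise in the hedger's own
shortfall, observed in white noise. It is scalar whatever the number of assets.
The Poisson flow does not depend on the claim, but each look carries infinite
Shannon information. For affine claims the theorem says that $R$ nats per unit of
time, used in the best way, are worth exactly as much as perfect looks at a
Poisson rate $2R$. Formula (\ref{red}) reduces this case to the martingale
equation of \cite{MTT2}, with $1-\rho^2$ replaced by $b(1-\rho^2)$; see Remark
\ref{mart}. For $C=0$ we have $b=1$, and (\ref{ra}) is the equation of
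\cite{MTT1}.

In Section 5 we take deterministic $\lambda$ and no free observation. Let
$K=\int_0^T|\lambda|^2dt$. The best Sharpe ratio over all flows with a
deterministic Shannon capacity of total size $I$ is given by
\begin{equation}\label{kelly}
1+\SR^2=(1+y)^2\exp\frac{2Iy}{1+y},\qquad y=\sqrt{(1+I)^2+K}-(1+I).
\end{equation}
In particular, $n$ bits reported at fixed dates multiply $\sqrt{1+\SR^2}$ by at
most $2^n$. This is a mean-variance counterpart of Kelly's law \cite{Ke}, for
information about the past. We also show that the bound (ii) is sharp for every
square integrable European option in the driftless Black--Scholes model, when $C$
is absolutely continuous. For general non-affine claims under (\ref{shan}) we
prove only the lower bound, and it can fail for discontinuous flows (Remark
\ref{cex}).

Optimization over information structures is known in economics as rational
inattention \cite{Si}; see \cite{PZ} for a recent portfolio model in which
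attention is paid to an unknown drift. For linear systems with additive Gaussian
noise and deterministic coefficients, the trade-off between information and
quadratic cost was found in \cite{GP,TSM,TEM}. Kostina and Hassibi \cite{KH}
obtain lower bounds by a recursive use of the entropy power inequality, and we
borrow this idea in Proposition \ref{key}. Nakahira, Xiao, Kostina and Doyle
\cite{NXKD} give a stationary bound for a scalar diffusion whose noise level
depends on the control. For general nonlinear systems, \cite{ACK} characterizes
the trade-off, up to a logarithmic gap, by a minimization of directed information.
In (\ref{J}) the strategy multiplies the hidden noise, so the signal to be
transmitted is itself part of the optimization. The coefficients are also random
and the target is an arbitrary claim. What is new here is the system
(\ref{ra})--(\ref{rb}), the equation (\ref{lin}), and the identity of Proposition
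\ref{ident}, which turns the problem into a pointwise comparison of variances. Our
Gaussian channel is a version of the classical linear feedback code
\cite[Ch.~16]{LS}. Assertion (i) has a static relative in the extremality of
erasure channels for contraction coefficients \cite{PW}.

\section{Main definitions and auxiliary facts}

All filtrations are completed. For a flow $\cH$ we put $\tF=\F\vee\cH$ and
$\oF=\F\vee\oH$. The increments of $W$ and $B$ after $t$ are independent of each
other and of $\tF_t$. Hence $B$ is an $\oF$-Brownian motion, and
$E[\xi|\oH_t]=E[\xi|\cH_t]$ for integrable $\tF_t$-measurable $\xi$. Note that
$\G_T$-measurable factors can be moved inside an $\oF$-stochastic integral with
respect to $B$. The representation of $\kappa_t$ before (\ref{V}) is taken in the
filtration $\F_s\vee\G_T$.

The letter $c$ denotes positive constants that may change from line to line. For
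$\pi\in\Pi(\tF)$,
\begin{equation}\label{norm}
c^{-1}\|\pi\|^2\le E(X^\pi_T)^2\le E\sup_t(X_t^\pi)^2\le c\|\pi\|^2 .
\end{equation}
The first inequality follows from the It\^o formula for
$e^{2\lambda_*^2t}(X^\pi_t)^2$, and the last from Doob's inequality.

We use three standard facts from information theory \cite{CT}. First, relative
entropy decreases under measurable maps. Second,
$\Ent(\mu|\mu_0)\ge\int g\,d\mu-\log\int e^gd\mu_0$ for bounded $g$. Third, let a
real random variable have finite variance and differential entropy $h$, with
$h=-\infty$ if there is no density. Its entropy power $e^{2h}/(2\pi e)$ is at most
its variance, and entropy power is superadditive for sums of independent
variables.

If $\xi$ is $\F_T\vee\cH_s$-measurable and $s<t$, its conditional laws
$\mu^\xi_s,\mu^\xi_t$ given $\oH_s,\oH_t$ are the images of $\mu_s,\mu_t$ under
the same map. So (\ref{shan}) implies
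\begin{equation}\label{dp}
E\big[\Ent(\mu^\xi_t|\mu^\xi_s)\,\big|\,\oH_s\big]\le C_t-C_s .
\end{equation}

\begin{prop}\label{cont}
A continuous flow of Shannon capacity $C$ has correlation capacity $C$.
\end{prop}

\begin{proof}
By density and scaling it suffices to check (\ref{corr}) for $|\xi|\le1$. For
$r\ge s$ put $M_r=E[\xi|\oH_r]$ and $V_r=\Var(\xi|\oH_r)$. These processes are
continuous, and $V+\langle M\rangle$ is a martingale.

Let $s\le r<\bar r$, $\Delta M=M_{\bar r}-M_r$ and $\varepsilon>0$. For
$|z|\le\varepsilon$ we have
$\log\int e^{z(y-M_r)}\mu_r^\xi(dy)\le\frac12e^{2\varepsilon}z^2V_r$, and
therefore
$$
\Ent(\mu^\xi_{\bar r}|\mu^\xi_r)\ge z\Delta M-\tfrac12e^{2\varepsilon}z^2V_r .
$$
On $\{|\Delta M|\le\varepsilon^2\}$ take
$z=e^{-2\varepsilon}\Delta M/(V_r+\varepsilon)$. By (\ref{dp}),
$$
E\big[(\Delta M)^21_{\{|\Delta M|\le\varepsilon^2\}}\big|\oH_r\big]
\le2e^{2\varepsilon}(V_r+\varepsilon)(C_{\bar r}-C_r).
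$$
Let $g(r)=E[V_r|\oH_s]$, computed with a regular conditional law of the path $V$.
Then $g$ is continuous and nonincreasing. We sum the last inequality over a
partition of $[r_1,r_2]$, condition on $\oH_s$, and let first the mesh and then
$\varepsilon$ tend to zero. Since $M$ is continuous, the truncated sums of squares
converge in probability to the increment of $\langle M\rangle$. Since $C$ is
$\oH_s$-measurable, Fatou's lemma gives
$$
g(r_1)-g(r_2)\le2\int_{(r_1,r_2]}g\,dC .
$$
Thus $-d\log g\le2\,dC$ as long as $g>0$, and $g(t)\ge q_{s,t}g(s)$.
\end{proof}

The next inequality is the only property of a flow that enters the lower bounds.

\begin{prop}\label{key}
Let $u$ be square integrable and $\oF$-predictable, and let $U=\int u'dB$. Then
\begin{equation}\label{star}
E\Var(U_t|\oH_t)\ge E\int_0^tq_{s,t}|u_s|^2ds,\qquad t\le T,
\end{equation}
in each of the following cases:

{\rm a)} $\cH$ has correlation capacity $C$;

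{\rm b)} $\cH$ has Shannon capacity $C$ and $u$ is $\oH$-predictable.
\end{prop}

\begin{proof}
Both sides are continuous in $u$. So we may assume that $u$ is bounded and equals
$u_j$ on the intervals $(t_j,t_{j+1}]$ of a partition of $[0,t]$, where $u_j$ is
$\oF_{t_j}$-measurable in case a) and $\oH_{t_j}$-measurable in case b). Let
$\Phi_j(\xi)$ be the variance of $\mu^\xi_{t_j}$ in case a), and its entropy power
in case b). We claim that
\begin{align}
\Phi_j(U_{t_{j+1}})&\ge\Phi_j(U_{t_j})+E\big[|u_j|^2\big|\oH_{t_j}\big](t_{j+1}-t_j),
\label{s1}\\
E\big[\Phi_{j+1}(U_{t_{j+1}})\big|\oH_{t_j}\big]&\ge
q_{t_j,t_{j+1}}\Phi_j(U_{t_{j+1}}).\label{s2}
\end{align}
Note that $\xi=U_{t_{j+1}}$ is $\F_T\vee\cH_{t_j}$-measurable. In case a),
(\ref{s1}) is the orthogonality of martingale increments and (\ref{s2}) is
(\ref{corr}).

In case b) the increment of $U$ is, given $\oH_{t_j}$, Gaussian and independent of
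$U_{t_j}$. So (\ref{s1}) is the entropy power inequality. On the set
$\{\Phi_j(\xi)>0\}$, (\ref{dp}) reads
$$
h(\mu^\xi_{t_j})-E\big[h(\mu^\xi_{t_{j+1}})\big|\oH_{t_j}\big]\le C_{t_{j+1}}-C_{t_j},
$$
and Jensen's inequality gives (\ref{s2}). Off this set (\ref{s2}) is trivial.

The numbers $w_j=E[q_{t_j,t}\Phi_j(U_{t_j})]$ therefore satisfy
$$
w_{j+1}\ge w_j+E\big[q_{t_j,t}|u_j|^2\big](t_{j+1}-t_j),
$$
and the last of them is at most $E\Var(U_t|\oH_t)$. It remains to sum over $j$ and
refine the partition.
\end{proof}

We now describe two flows for which (\ref{star}) is an equality. Let $\tau_t$ be
the last jump time of $N_{2C}$ in $[0,t]$, with $\tau_t=0$ if there is none. The
Poisson flow is
$\cP_t=\G_t\vee\sigma(N_{2C_s},B_{s\wedge\tau_t}:s\le t)$.

\begin{prop}\label{pois}
$\cP$ is a flow of correlation capacity $C$. For this flow and every square
integrable $\oF$-predictable $u$, we have $E[U_t|\oP_t]=U_{\tau_t}$, and equality
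holds in (\ref{star}).
\end{prop}

\begin{proof}
$\cP$ is a flow because $N$ is independent of $\F_T$. Given $\F_T\vee\cP_s$, the
event $\{\tau_t\le s\}$ has probability $q_{s,t}$, which is $\G_T$-measurable. On
this event $\oP_t$ and $\oP_s$ coincide, so that
$\Var(\xi|\oP_t)=\Var(\xi|\oP_s)$ there. This proves (\ref{corr}).

Fix $t$. The process $B$ is a Brownian motion for the filtration
$$
s\mapsto\F_s\vee\G_T\vee\sigma(N_{2C_r}:r\le t).
$$
In this filtration $\tau_t$ is known at time zero, and the $\sigma$-field at
$\tau_t$ is $\oP_t$. Hence $E[U_t|\oP_t]=U_{\tau_t}$ and
$$
E(U_t-U_{\tau_t})^2=E\int_0^t1_{\{\tau_t\le s\}}|u_s|^2ds
=E\int_0^tq_{s,t}|u_s|^2ds.\qedhere
$$
\end{proof}

The second flow is built by a change of measure. Under a reference probability
$P^0$, let $(W,B)$, a scalar Brownian motion $\nu$ and a standard normal variable
$\zeta$ be independent. Let $\cH^\nu$ be the filtration of $(W,\nu)$. The
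following lemma is a form of a classical formula \cite{KZZ}.

\begin{lem}\label{chan}
Let $h$ be predictable for $\F\vee\cH^\nu\vee\sigma(\zeta)$, and suppose that the
stochastic exponential $\Lambda=\mathcal E(\int h\,d\nu)$ satisfies
$E^0[\Lambda_T|\cH^\nu_T]=1$. Put $P=\Lambda_TP^0$ and assume
$E\int_0^Th^2dt<\infty$. Then $\cH=\cH^\nu$ is a continuous flow under $P$, and
the left-hand side of (\ref{shan}) is at most
$\frac12E[\int_s^th_r^2dr\,|\,\oH_s]$.
\end{lem}

\begin{proof}
By Girsanov's theorem $(W,B)$ remains a Brownian motion for $\F\vee\cH$. The law
of $(W,\nu)$ is unchanged, so the flow is continuous. Since $E^0\Lambda_T=1$, the
process $\Lambda$ is also a martingale for
$\mathcal K_t=\F_T\vee\sigma(\zeta)\vee\cH_t$. Given $\mathcal K_s$, the
increments of $\nu$ on $[s,t]$ therefore have the density $\Lambda_t/\Lambda_s$
with respect to Wiener measure. Mutual information is at most the mean relative
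entropy of the conditional law with respect to any fixed measure. This gives the
bound $E[\log(\Lambda_t/\Lambda_s)|\oH_s]$. It equals the stated one because
$\nu-\int h\,dt$ is a $\mathcal K$-Brownian motion under $P$.
\end{proof}

\begin{prop}\label{gauss}
Let $C=\int R\,dt$, and let $u$ be $\cH^\nu$-predictable with
$\int_0^T|u|^2dt<\infty$ a.s. Put
$$
v_t=\int_0^tq_{s,t}|u_s|^2ds,\qquad
r_t=\int_0^tu_s'dB_s-\int_0^t\sqrt{2R_sv_s}\,d\nu_s .
$$
There is $P\sim P^0$ under which $\cH=\cH^\nu$ is a continuous flow of Shannon
capacity $C$, and the law of $r_t$ given $\oH_t$ is $N(0,v_t)$ for every $t$.
\end{prop}

The proof is in the Appendix. Where $v>0$, the signal is
$d\nu=\sqrt{2R/v}\,r\,dt+d\beta$, with a Brownian motion $\beta$ independent of
the market.

\section{The Riccati system and the linear equation}

\begin{prop}\label{ric}
The system (\ref{ra})--(\ref{rb}) has a unique solution, and
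$e^{-\lambda_*^2T}\le a\le b\le1$.
\end{prop}

\begin{proof}
Put $l_t=e^{-\lambda_*^2(T-t)}$.

\emph{Step 1. For a given predictable $b$ with $l\le b\le1$, equation (\ref{ra})
has a solution with $l\le a\le1$.} In the generator replace $a$ by
$(a\vee l)\wedge1$. The generator is then continuous in $(a,\varphi)$ and bounded
by $c(1+|\varphi|^2)$. Such an equation, with a bounded terminal value, has a
solution with $a$ bounded and $\varphi$ square integrable
\cite[Theorem 2.3]{Ko}. Since $f\ge0$, $a$ is a bounded submartingale. So $a\le1$,
and the It\^o formula for $a^2$ shows that $\int\varphi'dW$ is in BMO. On
$\{a<l\}$ we have $D\ge l\,\mathrm{Id}$, and hence
$$
f\le|l\lambda+\rho\varphi|^2/l\le\lambda_*^2l+g'\varphi,\qquad
g=\big(2\lambda_*/|\varphi|+1/l\big)\varphi\,1_{\{\varphi\ne0\}} .
$$
As $\int g'dW$ is in BMO, $\mathcal E(-\int g'dW)$ defines an equivalent
probability \cite[Theorem 2.3]{Ka}. Under it, $a-l$ is a bounded supermartingale
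between $t$ and $\inf\{s\ge t:a_s\ge l_s\}\le T$. Thus $a_t\ge l_t$, and the
truncation is inactive.

\emph{Step 2. If $a$ solves (\ref{ra}) and $a,b$ lie between positive constants,
then}
\begin{equation}\label{val}
a_t=\essinf_{p\in\Pi(\G)}E\Big[\Big(1-\int_t^Tp'd\wS\Big)^2
+\int_t^Tb|\sigma'p|^2ds\,\Big|\,\G_t\Big].
\end{equation}
Let $y=1-\int_t^\cdot p'd\wS$. By the It\^o formula,
$ay^2+\int_t^\cdot b|\sigma'p|^2ds$ has drift $|p-\alpha y|_D^2$. For
$p\in\Pi(\G)$ it has an integrable supremum, which gives ``$\le$'' in (\ref{val}).

Now take $y=\mathcal E(-\int_t^\cdot\alpha'd\wS)$ and $p=\alpha y$. The same
process is then a nonnegative local martingale. So the conditional cost of $p$ is
at most $a_t$, and $E[y_\tau^2+\int_t^\tau|\sigma'p|^2ds]\le c$ for all stopping
times $\tau\ge t$. Along a localizing sequence, the It\^o formula for $y^2$ gives
$$
E\int_t^\tau|\rho'p|^2ds\le Ey_\tau^2+2\lambda_*E\int_t^\tau|y||p|\,ds .
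$$
Since $|p|^2=|\rho'p|^2+|\sigma'p|^2$, it follows that $p\in\Pi(\G)$. This proves
(\ref{val}).

\emph{Step 3.} By (\ref{val}) the solution $a=a[b]$ is unique. Moreover, if
$\bar b\le(1+\varepsilon)b$, then $a[\bar b]\le(1+\varepsilon)a[b]$. Integration
by parts turns (\ref{rb}) into $b=\Psi(b)$, where
$$
\Psi(b)_t=E\Big[\int_{(t,T]}a[b]_s\,d_s(-q_{t,s})+q_{t,T}\,\Big|\,\G_t\Big].
$$
The map $\Psi$ preserves the set $\{l\le b\le1\}$. By B) there is a constant
$\delta>0$ with $q_T\ge\delta$. The term $q_{t,T}$ does not depend on $b$ and
contributes at least $\delta\ge\delta\Psi(b)_t$. Therefore
$$
\bar b\le(1+\varepsilon)b\quad\Longrightarrow\quad
\Psi(\bar b)\le\big(1+(1-\delta)\varepsilon\big)\Psi(b).
$$
Hence the iterates $\Psi^n(1)$ converge uniformly to a fixed point, and there is
only one fixed point between positive constants. Finally, $b\ge a$ by (\ref{rb}).
\end{proof}

We record two consequences, valid for every flow. First, by (\ref{rb}) and
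Fubini's theorem,
\begin{equation}\label{fub}
E\int_0^Tf_t\int_0^tq_{s,t}g_s\,ds\,dt=E\int_0^T(b_s-a_s)g_sds
\end{equation}
for every integrable $\tF$-predictable $g$. Second,
$E[\int_t^Tf\,ds|\tF_t]=1-a_t\le1$. Integrating by parts against the running
maximum, we get
\begin{equation}\label{carl}
c^{-1}\|\alpha A\|^2\le E\int_0^Tf_tA_t^2dt\le E\sup_tA_t^2
\end{equation}
for every continuous $\tF$-adapted $A$.

\begin{lem}\label{ito}
Let $p,u$ be square integrable and $\tF$-predictable, and let
$A=\int p'd\wS+\int u'dB$. For every $\tF$-stopping time $\tau\le T$,
\begin{equation}\label{itoA}
E\big[a_\tau A_\tau^2\big]=E\int_0^\tau\big(|p+\alpha A|_D^2-b|\sigma'p|^2+a|u|^2\big)dt .
\end{equation}
In particular, for $\pi\in\Pi(\tF)$ and $X=X^\pi$,
\begin{equation}\label{itoX}
E\big[a_\tau X_\tau^2\big]=E\int_0^\tau\big(|\pi+\alpha X|_D^2-(b-a)|\sigma'\pi|^2\big)dt .
\end{equation}
\end{lem}

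\begin{proof}
The drift of $aA^2$ is
$fA^2+2Ap'(a\lambda+\rho\varphi)+a|\rho'p|^2+a|u|^2$, which is the integrand in
(\ref{itoA}). It is integrable by (\ref{carl}), and $\sup A^2$ is integrable. So
the localization can be removed.
\end{proof}

\begin{prop}\label{iso}
The operator $\cL$ is an isomorphism of $\Pi(\F)$, and (\ref{lin}) has a unique
solution $\kappa$. For every flow, the equality (\ref{lin}) holds for all
$\pi\in\Pi(\tF)$.
\end{prop}

\begin{proof}
Write $X=X^\pi$ and $Z^\pi=qn$, where $n=\int q^{-1}\pi'\sigma\,dB$. By
(\ref{norm}) and (\ref{carl}), $\cL$ is bounded. The process
$$
\Gamma_t=q_t(b_t-a_t)=E\Big[\int_t^Tq_sf_sds\,\Big|\,\G_t\Big]
$$
is continuous and nonnegative, and has drift $-qf$. Consider the following
polynomial in $z$, whose coefficients are continuous semimartingales:
$$
F_t(z)=z\big[a_t(X_t-zn_t)^2+(a_tz^2+\Gamma_tz)n_t^2\big].
$$
For $z\ge0$,
$$
\partial_zF=a(X-2zn)^2+2(az^2+\Gamma z)n^2\ge0 .
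$$
Since $q$ decreases, its variation, including its jumps, contributes a
nonincreasing term to $F_t(q_t)=q[a(X-Z^\pi)^2+b(Z^\pi)^2]_t$. With $z$ frozen at
$q_t$, the differential of $X-zn$ is $\pi'd\wS$, and $az^2+\Gamma z$ has no drift.
So the remaining drift of $F_t(q_t)$ is $q|\cL\pi|_D^2$. Localization, Fatou's
lemma and (\ref{norm}) give, for every stopping time $\tau$,
\begin{equation}\label{apr}
\|\pi1_{[0,\tau]}\|^2\le cEX_\tau^2\le cEF_\tau(q_\tau)\le cE\int_0^\tau|\cL\pi|^2dt .
\end{equation}
Thus $\cL$ is bounded below.

For $g\in\Pi(\F)$, the relation $\pi=g-\alpha(X-qn)$ is a linear stochastic
differential equation for $(X,n)$. Its solution has $\int_0^T|\pi|^2dt<\infty$
a.s. Applying (\ref{apr}) to the stopped strategies, we get $\pi\in\Pi(\F)$. So
$\cL$ is onto, and the Riesz theorem gives a unique $\kappa$.

For $\pi\in\Pi(\tF)$ put $\bar\pi_t=E[\pi_t|\F_T]=E[\pi_t|\F_t]$. Then
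$E[X^\pi_t|\F_T]=X_t^{\bar\pi}$ and $E[Z^\pi_t|\F_T]=Z_t^{\bar\pi}$, as one checks
on step processes. So neither side of (\ref{lin}) changes when $\pi$ is replaced
by $\bar\pi$.
\end{proof}

\section{Optimal information flows}

For a flow $\cH$ and $\pi\in\Pi(\cH)$ define
$$
\vartheta_t=\kappa_t-\alpha_tX^\pi_t,\qquad
Q_t(\pi)=\int_0^tq_{s,t}\big|k_{t,s}-\alpha_t\pi_s'\sigma_s\big|^2_{D_t}ds .
$$
One may think of $\vartheta_t$ as the position that the hedger would like to hold.
We have
\begin{equation}\label{targ}
\vartheta_t=\Big(E[\kappa_t|\G_T]-\alpha_t\int_0^t\pi'd\wS\Big)
+\int_0^t\big(k_{t,s}-\alpha_t\pi_s'\sigma_s\big)dB_s,
\end{equation}
and the first term is $\oH_t$-measurable.

\begin{prop}\label{ident}
For every $H\in L^2(\F_T)$, every flow $\cH$ and every $\pi\in\Pi(\cH)$,
\begin{equation}\label{main}
E\big(H-x-X_T^\pi\big)^2=\V+\int_0^T\Big(E|\pi_t-\vartheta_t|^2_{D_t}-EQ_t(\pi)\Big)dt .
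\end{equation}
\end{prop}

\begin{proof}
Write $X=X^\pi$. The It\^o isometry in $\oF$ gives, for almost all $t$,
\begin{equation}\label{cross}
E\big[\kappa_t'D_t\alpha_tZ_t^\pi\big]
=E\int_0^tq_{s,t}\,\alpha_t'D_tk_{t,s}\sigma_s'\pi_s\,ds .
\end{equation}
We expand the square in $Q_t(\pi)$ and use (\ref{cross}) and (\ref{fub}):
$$
E\int_0^TQ_t(\pi)dt=E\int_0^T\big(Q_t(0)-2\kappa'D\alpha Z^\pi+(b-a)|\sigma'\pi|^2\big)dt .
$$
Also
$$
|\pi-\vartheta|_D^2=|\pi+\alpha X|_D^2-2\kappa'D(\pi+\alpha X)+|\kappa|_D^2 .
$$
By (\ref{itoX}) with $\tau=T$, the integral in (\ref{main}) therefore equals
$$
EX_T^2-2E\int_0^T\kappa'D\,\cL\pi\,dt+E\int_0^T\big(|\kappa|_D^2-Q_t(0)\big)dt .
$$
It remains to apply Proposition \ref{iso} and the definition (\ref{V}).
\end{proof}

\begin{proof}[Proof of assertions {\rm(i)} and {\rm(ii)}]
Let $\cH$ have correlation capacity $C$, and let $\pi\in\Pi(\cH)$. Both $\pi_t$
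and $D_t$ are $\oH_t$-measurable. For almost every $t$ we apply Proposition
\ref{key} a) to each row of the process
$s\mapsto D_t^{1/2}(k_{t,s}-\alpha_t\pi_s'\sigma_s)$. In view of (\ref{targ}),
\begin{equation}\label{two}
E|\pi_t-\vartheta_t|^2_{D_t}\ge E\big|\vartheta_t-E[\vartheta_t|\oH_t]\big|^2_{D_t}\ge EQ_t(\pi).
\end{equation}
So $J(\cH)\ge\V$ by (\ref{main}).

For $\cH=\cP$ the second inequality in (\ref{two}) is an equality, by Proposition
\ref{pois}. It remains to find $\pi\in\Pi(\cP)$ with
$\pi_t=E[\vartheta_t|\oP_t]$ for almost all $t$. Let
$\widehat\kappa\in\Pi(\cP)$ be a version of
$E[\kappa_t|\cP_t]=E[\kappa_t|\oP_t]$. Let $m$ start from zero, solve the linear
equation $dm=(\widehat\kappa-\alpha m)'d\wS$ between the jump times of $N_{2C}$,
and be reset to $X^\pi$ at these times. Here
$$
\pi_t=\widehat\kappa_t-\alpha_tm_{t-}.
$$
This $\pi$ is $\cP$-predictable, $\int_0^T|\pi|^2dt<\infty$ a.s., and
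$X^\pi_t-m_t=\int_{\tau_t}^t\pi'\sigma\,dB$.

Let $\tau$ be a $\cP$-stopping time such that $\pi1_{[0,\tau]}\in\Pi(\cP)$.
Proposition \ref{pois}, applied to the stopped strategy, and (\ref{fub}) give
\begin{align*}
E\int_0^\tau|\pi+\alpha X^\pi|_D^2dt
&=E\int_0^\tau\big(|\widehat\kappa|_D^2+f(X^\pi-m)^2\big)dt\\
&\le\|\kappa\|^2+E\int_0^\tau(b-a)|\sigma'\pi|^2dt .
\end{align*}
By (\ref{itoX}), $E[a_\tau(X^\pi_\tau)^2]\le\|\kappa\|^2$. Hence
$\pi\in\Pi(\cP)$ by (\ref{norm}). Now $m_t=E[X_t^\pi|\oP_t]$, so
$\pi_t=E[\vartheta_t|\oP_t]$ and $J(\cP)=\V$. This proves (i). Assertion (ii)
follows from Proposition \ref{cont}.
\end{proof}

Let now $H$ be affine. The functional in (\ref{red}) is at least
$e^{-\lambda_*^2T}E(H-x-X_T^\pi)^2$. By (\ref{norm}) it has a unique minimizer
$\pi^0\in\Pi(\G)$. Put
$$
Y_t=E\Big[H^0-x-\int_0^T(\pi^0)'d\wS\,\Big|\,\G_t\Big]=Y_0+\int_0^t\psi'dW,
$$
$$
u^0=\eta-\sigma'\pi^0,\qquad A^0=\int(\pi^0)'d\wS+\int\eta'dB .
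$$
Then $H-x=Y_T+A_T^0$, and the first order condition for $\pi^0$ is
\begin{equation}\label{foc}
\lambda Y+\rho\psi+b\sigma u^0=0 .
\end{equation}

\begin{prop}\label{affine}
For an affine claim, $\kappa=\pi^0+\alpha A^0$ and $k_{t,s}=\alpha_t\eta_s'$, and
(\ref{red}) holds.
\end{prop}

\begin{proof}
Define $\kappa=\pi^0+\alpha A^0$. It belongs to $\Pi(\F)$ by (\ref{carl}), and its
kernel is $\alpha_t\eta_s'$. Let $\pi\in\Pi(\F)$ and $X=X^\pi$. By (\ref{foc}),
$$
E[Y_TX_T]=E\int_0^T\pi'(\lambda Y+\rho\psi)dt=E\int_0^Tb\,\pi'\sigma(\sigma'\pi^0-\eta)dt .
$$
Polarization of (\ref{itoA}) gives
$$
E[A^0_TX_T]=E\int_0^T\big(\kappa'D(\pi+\alpha X)-b\,\pi'\sigma\sigma'\pi^0+a\,\pi'\sigma\eta\big)dt .
$$
By (\ref{cross}) and (\ref{fub}),
$$
E\int_0^T\kappa'D\alpha Z^\pi dt=E\int_0^T(b-a)\pi'\sigma\eta\,dt .
$$
These three equalities show that $\kappa$ solves (\ref{lin}).

Apply (\ref{main}) with $\pi=\pi^0$. The left-hand side is $EY_T^2+\|u^0\|^2$. We
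have $\vartheta-\pi^0=\alpha\int(u^0)'dB$ and
$E[\int_s^Tf\,dt|\G_s]=1-a_s$. So the integral on the right equals
$$
E\int_0^T\big((1-a)-(b-a)\big)|u^0|^2dt .
$$
Hence $\V=EY_T^2+E\int_0^Tb|u^0|^2dt$, which is (\ref{red}).
\end{proof}

\begin{proof}[Proof of assertion {\rm(iii)}]
By Proposition \ref{affine}, the integrand in (\ref{targ}) is
$\alpha_t(\eta_s-\sigma_s'\pi_s)'$. It is $\oH$-predictable in $s$. So Proposition
\ref{key} b) gives (\ref{two}) for every flow of Shannon capacity $C$, and
$J(\cH)\ge\V$.

Let $C=\int R\,dt$. On the reference space consider the equation
\begin{equation}\label{loop}
\begin{aligned}
dm_t&=-m_t\alpha_t'd\wS_t+\sqrt{2R_tv_t}\,d\nu_t,\qquad m_0=0,\\
v_t&=\int_0^tq_{s,t}\big|u_s^0-m_s\sigma_s'\alpha_s\big|^2ds .
\end{aligned}
\end{equation}
By the triangle inequality, $\sqrt{v_t}$ is a Lipschitz functional of
$(m_s)_{s\le t}$ for the uniform norm, with the finite random constant
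$(\int_0^t|\alpha|^2ds)^{1/2}$. Equations with such coefficients have unique strong
solutions \cite[Ch.~V, Theorem 7]{Pr}, so $m$ is $\cH^\nu$-adapted. Put
\begin{equation}\label{opt}
p=\alpha m,\qquad \pi=\pi^0+p,\qquad u=u^0-\sigma'p,
\end{equation}
and take the measure $P$ of Proposition \ref{gauss} for this $u$. The shortfall
$A=A^0-X^\pi=-\int p'd\wS+\int u'dB$ satisfies $A-m=r$. Hence
$\vartheta-\pi=\alpha r$.

Let $\tau$ be an $\cH^\nu$-stopping time with $\|p1_{[0,\tau]}\|<\infty$. By
Proposition \ref{gauss} and (\ref{fub}),
$$
E\int_0^\tau fr^2dt=E\int_0^\tau fv\,dt\le E\int_0^\tau(b-a)|u|^2dt .
$$
So (\ref{itoA}) gives
$$
E[a_\tau A_\tau^2]\le E\int_0^\tau b\big(|u|^2-|\sigma'p|^2\big)dt
\le\|u^0\|^2+2\|u^0\|\,\|p1_{[0,\tau]}\| .
$$
Since $X^p=\int(u^0)'dB-A$, (\ref{norm}) gives
$\|p1_{[0,\tau]}\|^2\le c(EA_\tau^2+\|u^0\|^2)$. These two bounds show that
$\pi\in\Pi(\cH^\nu)$. Finally,
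$$
E|\pi_t-\vartheta_t|_{D_t}^2=E[f_tr_t^2]=E[f_tv_t]=EQ_t(\pi),
$$
and by (\ref{main}) the error of $\pi$ is $\V$.
\end{proof}

\begin{rem}\label{mart}
Let $d=1$, $|\rho|<1$ and $\eta=0$. Solving (\ref{foc}) for $\pi^0$, we see that
$(Y,\psi)$ satisfies
$$
Y_T=H^0-x-\int_0^T\frac{\lambda_tY_t+\rho_t\psi_t}{b_t(1-|\rho_t|^2)}\,d\wS_t .
$$
For $b=1$ this is the martingale equation of \cite{MTT2}. So the best use of the
capacity acts on the hedging error as a reduction of the hidden variance by the
factor $b_t$. This factor is the same for all affine claims.
\end{rem}

\section{Market with deterministic coefficients}

In this section there is no free observation, and
$$
dS_t=\lambda_tdt+dB_t .
$$
The filtration $\G$ is trivial, so $\lambda$ and $C$ are deterministic. Put
$K_t=\int_0^t|\lambda|^2ds$ and $K=K_T$. Let $\SR(\cH)$ be the supremum of
$EX^\pi_T/\sqrt{\Var X_T^\pi}$ over nonzero $\pi\in\Pi(\cH)$. Optimizing the scale
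of $\pi$, we find that $J(\cH)=(1+\SR(\cH)^2)^{-1}$ for $H=1$ and $x=0$.

\begin{prop}\label{sharpe}
Every flow of Shannon capacity $C$ satisfies
\begin{equation}\label{sr}
1+\SR(\cH)^2\le\exp\int_0^T\frac{dK_t}{1+y_t},\qquad
y_t=\int_t^Te^{-2(C_s-C_t)}dK_s .
\end{equation}
If $C$ is absolutely continuous, equality is attained. The maximum of the
right-hand side over all $C$ with $C_T\le I$ is given by (\ref{kelly}), and it is
attained by an absolutely continuous $C$.
\end{prop}

\begin{proof}
Put $a_t=\exp(-\int_t^T(1+y_s)^{-1}dK_s)$, $b_t=a_t(1+y_t)$ and $\varphi=0$. Then
$f=a^2|\lambda|^2/b=da/dt$. Since $d(q_ty_t)=-q_tdK_t$, we have
$d(a_tq_ty_t)=-q_tf_tdt$, which is (\ref{rb}). For $H=1$ and $x=0$, (\ref{red}) and
(\ref{val}) give $\V=a_0$. So the first two assertions follow from the Theorem.

For the last one assume $I,K>0$, the other cases being trivial. By monotonicity and
approximation we may assume that $C_T=I$ and that $C$ is continuous. Then
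$dy_t=2y_tdC_t-dK_t$. With $\bar y=I^{-1}\int y_tdC_t$ we get $K=y_0+2I\bar y$. By
Jensen's inequality,
\begin{align*}
\int_0^T\frac{dK_t}{1+y_t}&=\log(1+y_0)+2\int_0^T\frac{y_t}{1+y_t}dC_t\\
&\le\log(1+K-2I\bar y)+\frac{2I\bar y}{1+\bar y}.
\end{align*}
The last expression is concave in $\bar y$. It is largest when
$(1+\bar y)^2=1+K-2I\bar y$, that is, when $\bar y$ is the number $y$ in
(\ref{kelly}). For equality, take $dC_t=dK_t/(2y)$ while $y+y^2\le K_t\le K-y$, and
$dC_t=0$ otherwise. Then $C_T=I$, and $y_t=y$ on the support of $dC$.
\end{proof}

So it is optimal to observe nothing at the beginning and at the end, and to spend
the information evenly, in the clock $K_t$, in between.

\medskip
{\bf Example.} Let $\lambda\ne0$ be constant and $C_t=Rt$ with $R>0$. Then
$y_t=|\lambda|^2(1-e^{-2R(T-t)})/(2R)$, and the best Sharpe ratio satisfies
$$
\lim_{T\to\infty}\frac1T\log\SR^2=\Big(\frac1{|\lambda|^2}+\frac1{2R}\Big)^{-1}.
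$$
Any positive capacity restores exponential growth.
\medskip

For fixed $I$ and large $K$, the value (\ref{kelly}) is equivalent to
$(1+K)e^{2I}$. Up to a constant factor, this bound survives when only the mean
information is restricted and its timing may be adaptive.

\begin{prop}
Let $\mathbb W$ be Wiener measure. Every flow with
$E\Ent(\mu_T|\mathbb W)\le I$ satisfies $1+\SR(\cH)^2\le(1+K)e^{2I+1}$.
\end{prop}

\begin{proof}
It suffices to consider step strategies on a deterministic grid. Given $\cH_T$, the
gain $X_T^\pi$ is a multiple of $\theta+\xi$. Here $\theta^2\le K$, and $\xi$ is a
linear functional of $B$ that is standard normal under $\mathbb W$. Let $m$ and $v$
be the conditional mean and variance of $\xi$. Then
$2\Ent(\mu_T|\mathbb W)\ge m^2+v-1-\log v$. Also
$v+(\theta+m)^2\le(1+K)e^{m^2+v}$. Therefore
$$
E\big[(1-X_T^\pi)^2\big|\cH_T\big]\ge\frac v{v+(\theta+m)^2}
\ge\frac{\exp(-2\Ent(\mu_T|\mathbb W)-1)}{1+K},
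$$
and Jensen's inequality completes the proof.
\end{proof}

We turn to options. Let $S=B$ be scalar, and let $H=g(B_T)\in L^2$. This covers all
square integrable European options in the driftless Black--Scholes model, with
positions expressed as amounts of money, as in \cite[Section 5]{MTT2}. Put
$G(t,z)=Eg(z+B_T-B_t)$.

\begin{prop}\label{opts}
Let $C=\int R\,dt$. The infimum of $J(\cH)$ over continuous flows of Shannon
capacity $C$ equals
\begin{equation}\label{bs}
(EH-x)^2+\int_0^T\!\!\int_0^te^{-2(C_t-C_s)}\,EG_{zz}^2(s,B_s)\,ds\,dt .
\end{equation}
\end{prop}

\begin{proof}
Here $a=b=1$ and $\alpha=0$. Hence $\kappa_t=G_z(t,B_t)$, which is a martingale on
$[0,T)$, and $k_{t,s}=G_{zz}(s,B_s)$. So (\ref{bs}) is $\V$, and the lower bound is
assertion (ii).

For the upper bound we use the stochastic localization of Eldan \cite{El}. Fix a
partition $(t_j)$ of $[0,T]$ and $\delta>0$, and let $\cH=\cH^\nu$. We define a
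density process $\Lambda$ by induction, starting from $\Lambda_0=1$. Suppose that
$\Lambda_{t_j}$ is defined. Take a bounded $\F_{t_j}$-measurable $\xi$ within
$\delta$ of $\kappa_{t_j}$ in $L^2$, and let $\mu$ be its law given $\cH_{t_j}$
under $\Lambda_{t_j}P^0$.

Let $\ell(z)$ be the probability density with respect to $\mu$ that is proportional
to $\exp(\theta z-\gamma z^2/2)$. Its mean $M$ and variance $V$ are bounded
Lipschitz functions of $(\theta,\gamma)$. On $[t_j,t_{j+1}]$ solve, starting from
zero,
$$
d\theta=\chi\,d\nu+\chi^2M\,dt,\qquad d\gamma=\chi^2dt,\qquad
\chi=\sqrt{2R/(V+\delta)} .
$$
The It\^o formula gives $d\ell_t(z)=\ell_t(z)\chi_t(z-M_t)d\nu_t$. Put
$\Lambda_t=\Lambda_{t_j}\ell_t(\xi)$.

Since $\int\ell_t\,d\mu=1$, we have $E^0[\Lambda_t|\cH_T]=1$. Under
$P=\Lambda_TP^0$, the law of $\xi$ given $\cH_t$ is $\ell_t\,d\mu$. Lemma
\ref{chan} applies with $h=\chi(\xi-M)$, and
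$E[h_t^2|\cH_t]=\chi_t^2V_t\le2R_t$. So $\cH$ is a continuous flow of Shannon
capacity $C$.

The drift of $V$ is $-\chi^2V^2\le-2R(V-\delta)$. Hence
$EV_{t_{j+1}}\le q_{t_j,t_{j+1}}EV_{t_j}+\delta$. The increments of $B$ after $t_j$
are independent of $\F_{t_j}\vee\cH_{t_{j+1}}$. So for $t_{j+1}<T$ the numbers
$w_j=E\Var(\kappa_{t_j}|\cH_{t_j})$ satisfy
$$
w_{j+1}\le q_{t_j,t_{j+1}}w_j+E(\kappa_{t_{j+1}}-\kappa_{t_j})^2+o(1),\qquad\delta\to0 .
$$
For $t\in(t_j,t_{j+1}]$ take $\pi_t=E[\kappa_{t_j}|\cH_{t_j}]$. Then, for $t<T$,
$$
E(\pi_t-\kappa_t)^2\le\sum_{1\le i\le j}q_{t_i,t_j}E(\kappa_{t_i}-\kappa_{t_{i-1}})^2
+E(\kappa_t-\kappa_{t_j})^2+o(1).
$$
Without the term $o(1)$, the right-hand side is at most $E\kappa_t^2$. It tends to
the inner integral in (\ref{bs}) as the mesh tends to zero. The hedging error of
$\pi$ is $(EH-x)^2+\|\pi-\kappa\|^2$, so dominated convergence completes the proof.
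\end{proof}

\begin{rem}\label{cex}
Under (\ref{shan}) one cannot drop both the continuity of the flow and the affinity
of the claim. Let $S=B$, $x=0$ and $H=1_{\{B_{T/2}>0\}}(B_T-B_{T/2})$. Reporting the
sign of $B_{T/2}$ has Shannon capacity $C_t=1_{\{t\ge T/2\}}\log2$ and allows a
perfect hedge. On the other hand, (\ref{V}) gives $\V=T/32$.
\end{rem}

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition \ref{gauss}]
For $\delta>0$ put $v^\delta=v+\delta q$ and
$$
r^\delta=\sqrt\delta\,\zeta+\int u'dB-\int\sqrt{2Rv^\delta}\,d\nu,\qquad
z^\delta=\frac{r^\delta}{\sqrt{v^\delta}},\qquad
\Lambda^\delta=\mathcal E\Big(\int\sqrt{2R}\,z^\delta d\nu\Big).
$$
We first show that, for bounded continuous $\phi$,
\begin{equation}\label{norml}
E^0\big[\Lambda_t^\delta\phi(z_t^\delta)\,\big|\,\cH^\nu_T\big]=E^0\phi(\zeta).
\end{equation}
We omit the index $\delta$ and put $g=u/\sqrt{v^\delta}$. Since
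$dv^\delta=(|u|^2-2Rv^\delta)dt$,
$$
dz=g'dB-\sqrt{2R}\,d\nu+\big(R-\tfrac12|g|^2\big)z\,dt,\qquad z_0=\zeta .
$$
The It\^o formula for $\log\Lambda+z^2/2$ gives
$$
\Lambda_t=e^{(\zeta^2-z_t^2)/2}\,j_t\,\mathcal E_t\Big(\int zg'dB\Big),\qquad
j_t=\exp\int_0^t\big(R+\tfrac12|g|^2\big)ds .
$$
Freeze $(W,\nu,\zeta)$. Then $B$ is a Brownian motion, $g$ is a deterministic square
integrable function, and $z$ is a Gaussian process with bounded mean and variance.
Novikov's condition holds on intervals where $\int|g|^2ds$ is small. So the last
exponential is a probability density. Under the corresponding measure,
$\widetilde B=B-\int zg\,ds$ is a Brownian motion and
$$
dz=g'd\widetilde B-\sqrt{2R}\,d\nu+\big(R+\tfrac12|g|^2\big)z\,dt .
$$
Hence $z_t=j_t\zeta+\xi$, where the law of $\xi$ does not depend on $\zeta$.
Integrating over $\zeta$, we find that the left-hand side of (\ref{norml}) is the
mean over $\xi$ of
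$$
\frac1{\sqrt{2\pi}}\int_{\mathbb R}\phi(j_ty+\xi)\,e^{-(j_ty+\xi)^2/2}j_t\,dy=E^0\phi(\zeta).
$$
This proves (\ref{norml}).

Now let $\delta\to0$. Put $n=\int\sqrt{2Rq}\,d\nu$. On $\{v_t=0\}$ we have
$z_t^\delta=(\zeta-n_t)/\sqrt{q_t}$, which does not depend on $\delta$; call it
$z_t$. On $\{v_t>0\}$, $z_t^\delta$ converges in probability to
$z_t=r_t/\sqrt{v_t}$. In both cases $r_t=\sqrt{v_t}\,z_t$.

The process $w=v^\delta/q$ is increasing. Integration by parts gives
$$
\Big|\int_0^t\sqrt{2Rv^\delta}\,d\nu\Big|=\Big|\int_0^t\sqrt w\,dn\Big|
\le2\sqrt{w_t}\,\sup_s|n_s| .
$$
Given $(W,\nu)$, the variable $\sqrt\delta\,\zeta+\int_0^tu'dB$ is centered Gaussian
with variance at most $w_t$. Therefore $E^0[|z_t^\delta|^4|\G_T]\le c$, uniformly in
$t$ and $\delta$. It follows that $E^0\int_0^TR|z^\delta-z|^2dt\to0$. So
$\Lambda^\delta_t$ converges in probability to
$\Lambda_t=\mathcal E_t(\int\sqrt{2R}\,z\,d\nu)$.

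By (\ref{norml}) and Girsanov's theorem,
$$
E^0\big[\Lambda_T^\delta\log\Lambda_T^\delta\big]
=\int_0^TE^0\big[R_t\Lambda^\delta_t(z^\delta_t)^2\big]dt=E^0C_T .
$$
So the densities are uniformly integrable, the convergence holds in $L^1$, and
(\ref{norml}) holds for $\Lambda$ and $z$.

Put $P=\Lambda_TP^0$. As in Lemma \ref{chan}, $\Lambda$ is a martingale for
$\mathcal K$, so $P$ has density $\Lambda_t$ on $\mathcal K_t\supseteq\oH_t$. By
(\ref{norml}), $z_t$ is standard normal given $\oH_t$ under $P$. Hence $r_t$ has the
conditional law $N(0,v_t)$. Lemma \ref{chan} applies with $h=\sqrt{2R}\,z$, and
$\frac12E[\int_s^th^2dr\,|\,\oH_s]=C_t-C_s$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACK} E. U. Atay, V. Chandrasekaran and V. Kostina, Rate-cost tradeoffs in
nonlinear control, arXiv:2604.20369 (2026).

\bibitem{CCR} C. Ceci, A. Cretarola and F. Russo, GKW representation theorem and
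linear BSDEs under restricted information. An application to risk-minimization,
arXiv:1205.3726 (2012).

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory},
2nd ed., Wiley, 2006.

\bibitem{DPR} G. B. Di Masi, E. Platen and W. J. Runggaldier, Hedging of options
under discrete observation on assets with stochastic volatility, in \emph{Seminar on
Stochastic Analysis, Random Fields and Applications}, Birkh\"auser, 1995, 359--364.

\bibitem{El} R. Eldan, Thin shell implies spectral gap up to polylog via a
stochastic localization scheme, \emph{Geom. Funct. Anal.} 23 (2013), 532--569.

\bibitem{GP} A. K. Gorbunov and M. S. Pinsker, Prognostic epsilon entropy of a
Gaussian message and a Gaussian source, \emph{Probl. Inf. Transm.} 10 (1974).

\bibitem{KZZ} T. T. Kadota, M. Zakai and J. Ziv, Mutual information of the white
Gaussian channel with and without feedback, \emph{IEEE Trans. Inform. Theory} 17
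(1971), 368--371.

\bibitem{Ka} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture
Notes in Math. 1579, Springer, 1994.

\bibitem{Ke} J. L. Kelly, A new interpretation of information rate, \emph{Bell
System Tech. J.} 35 (1956), 917--926.

\bibitem{Ko} M. Kobylanski, Backward stochastic differential equations and partial
differential equations with quadratic growth, \emph{Ann. Probab.} 28 (2000),
558--602.

\bibitem{KH} V. Kostina and B. Hassibi, Rate-cost tradeoffs in control, \emph{IEEE
Trans. Automat. Control} 64 (2019), 4525--4540.

\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes
II}, 2nd ed., Springer, 2001.

\bibitem{MTT1} M. Mania, R. Tevzadze and T. Toronjadze, Mean-variance hedging under
partial information, \emph{SIAM J. Control Optim.} 47 (2008), 2381--2409.

\bibitem{MTT2} M. Mania, R. Tevzadze and T. Toronjadze, $L^2$-approximating pricing
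under restricted information, \emph{Appl. Math. Optim.} 60 (2009), 39--70.

\bibitem{NXKD} Y. Nakahira, F. Xiao, V. Kostina and J. C. Doyle, Rate-cost tradeoffs
in continuous-time control with a biomolecular application, arXiv:2510.21612 (2025).

\bibitem{Ph} H. Pham, Mean-variance hedging for partially observed drift processes,
\emph{Int. J. Theor. Appl. Finance} 4 (2001), 263--284.

\bibitem{PZ} T. Pohlschmidt and S. Zhu, Ex ante and scenario-conditional value of
information in dynamic portfolio choice, arXiv:2610.14821 (2026).

\bibitem{PW} Y. Polyanskiy and Y. Wu, Strong data-processing inequalities for
channels and Bayesian networks, in \emph{Convexity and Concentration}, Springer,
2017, 211--249.

\bibitem{Pr} P. Protter, \emph{Stochastic Integration and Differential Equations},
2nd ed., Springer, 2004.

\bibitem{S} M. Schweizer, Risk-minimizing hedging strategies under restricted
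information, \emph{Math. Finance} 4 (1994), 327--342.

\bibitem{SZS} M. Schweizer, D. Zivoi and M. \v{S}iki\'c, Dynamic mean-variance
optimization problems with deterministic information, \emph{Int. J. Theor. Appl.
Finance} 21 (2018), 1850011.

\bibitem{Si} C. A. Sims, Implications of rational inattention, \emph{J. Monetary
Econ.} 50 (2003), 665--690.

\bibitem{TEM} T. Tanaka, P. Mohajerin Esfahani and S. K. Mitter, LQG control with
minimum directed information: semidefinite programming approach, \emph{IEEE Trans.
Automat. Control} 63 (2018), 37--52.

\bibitem{TSM} S. Tatikonda, A. Sahai and S. Mitter, Stochastic linear control over a
communication channel, \emph{IEEE Trans. Automat. Control} 49 (2004), 1549--1561.

\end{thebibliography}

\end{document}
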